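# Tight Sample Complexity for Independent Policy Gradient in Zero-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many episodes two independent REINFORCE learners need in a zero-sum stochastic game. Daskalakis, Foster and Golowich showed that, with two-timescale learning rates, the slower player is $\epsilon$-optimal on average over its iterates after $O(\epsilon^{-12.5})$ episodes. We construct a six-state game on which every choice of constant learning rates and exploration parameters needs $\Omega(\epsilon^{-5})$ episodes. The exponent is tight: $\tilde O(\epsilon^{-5})$ episodes suffice, even for the last iterate, in every game whose initial distribution has full support. If the minimax mismatch coefficient is merely finite, $\tilde O(\epsilon^{-6})$ episodes suffice.

## 1 Introduction

The simplest way to train two competing agents is to give each a policy gradient method and let it ignore the other. Daskalakis, Foster and Golowich (2020), henceforth DFG, gave the first finite-sample guarantee for this approach in zero-sum stochastic games. If one player learns much more slowly than its opponent, its policies become nearly unexploitable. Their analysis uses learning rates of order $\epsilon^{10.5}$ and $\epsilon^6$, and $O(\epsilon^{-12.5})$ episodes. They expected the exponent to be improvable, and they asked for guarantees on individual iterates.

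Later work has mostly changed the algorithm, adding optimism, critics or regularization. This leaves open how much of the exponent 12.5 is due to the method and how much to its analysis.

We show that the method costs exactly five powers of $1/\epsilon$ when the initial distribution has full support. Two powers come from importance weighting, two from the separation of timescales, and one from the time needed to follow a weak gradient. A single game with episodes of length at most two forces all three costs at once.

The matching upper bound shows that the nonconvexity of stochastic games costs no further power of $1/\epsilon$. It rests on a property of these games that gradient dominance does not capture. Any nearby comparison policy can be replaced by one that is no farther away, is no more exploitable, and satisfies the convexity inequality up to a factor of two.

## 2 Preliminaries

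We use the model of DFG. A game $\mathcal G$ has $S$ states and an initial distribution $\rho$. At state $s$, the min-player picks one of $A$ actions $a$ and the max-player picks one of $B$ actions $b$. The reward is $R(s,a,b)\in[-1,1]$. Play moves to $s'$ with probability $P(s'\mid s,a,b)$ and stops with the remaining probability, which is at least $\zeta>0$.

**Minimax value.** For stationary policies $\pi,\mu$, let $V_\rho(\pi,\mu)$ be the expected total reward. Define
$$V^\star_\rho=\min_\pi\max_\mu V_\rho(\pi,\mu),\qquad \mathrm{Gap}(\pi)=\max_\mu V_\rho(\pi,\mu)-V^\star_\rho .$$

**Mismatch.** Let $\rho_{\min}$ be the smallest *positive* entry of $\rho$. The bound of DFG is polynomial in the minimax mismatch coefficient $C_{\mathcal G}$. This is the least $C$ such that every policy of either player has a best response under which the normalized state visitation distribution is at most $C\rho$.

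Thus $C_{\mathcal G}<\infty$ exactly when every policy has a best response that keeps play inside the support of $\rho$. We call such a best response *covered*. In this case $C_{\mathcal G}\le1/\rho_{\min}$. The condition always holds if $\rho$ has full support.

**Additional notation.** The norm $\|\cdot\|$ is Euclidean, and $\mathcal P$ is Euclidean projection onto the feasible set. The letters $c,C$ denote positive absolute constants that may change from line to line. In upper bounds, $\tilde O$ hides a polynomial in $S,A,B,1/\zeta,1/\rho_{\min}$ and $\log N$, where $N$ is the number of episodes.

## 3 Independent Learning

**The algorithm.** The parameters $x$ and $y$ consist of one probability vector per state. They define the policies
$$\pi_x(a\mid s)=(1-\varepsilon_x)x_{s,a}+\varepsilon_x/A,\qquad \pi_y(b\mid s)=(1-\varepsilon_y)y_{s,b}+\varepsilon_y/B .$$
After an episode with steps $0,\dots,T$ and total reward $R_T$, the players update
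$$x^{(i+1)}=\mathcal P\big(x^{(i)}-\eta_x\widehat\nabla_x\big),\qquad y^{(i+1)}=\mathcal P\big(y^{(i)}+\eta_y\widehat\nabla_y\big),\tag{1}$$
where
$$\widehat\nabla_x=R_T\sum_{t=0}^T\nabla\log\pi_x(a_t\mid s_t),\qquad \widehat\nabla_y=R_T\sum_{t=0}^T\nabla\log\pi_y(b_t\mid s_t).$$
A *tuning* is a choice of $\eta_x,\eta_y>0$ and $\varepsilon_x,\varepsilon_y\in[0,1]$. We measure the min-player's error by
$$\mathrm{Last}_N=\mathbb E\,\mathrm{Gap}(\pi_{x^{(N)}}),\qquad \mathrm{Avg}_N=\frac1N\sum_{i=1}^N\mathrm{Last}_i .$$
DFG bound $\mathrm{Avg}_N$.

**Our question.**

> *With the best possible tuning, how many episodes does (1) need to reach error $\epsilon$?*

**Challenges.** A lower bound must cover tunings with little or no exploration. There the estimator has unbounded variance, and one rare action can move a policy across the simplex. An upper bound must avoid the square root that is lost whenever gradient dominance converts a squared gradient norm into an error. The analysis of DFG pays this loss once for each player.

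## 4 Main Results

Both bounds are stated in terms of
$$\mathcal E_N=\frac1{\eta_xN}+\sqrt{\frac{\eta_x}{\eta_y}}+\sqrt{\eta_y}+\varepsilon_x+\varepsilon_y .$$
Since $\frac1N=\frac1{\eta_xN}\cdot\frac{\eta_x}{\eta_y}\cdot\eta_y\le\mathcal E_N^5$, every tuning has $\mathcal E_N\ge N^{-1/5}$.

**Theorem 1 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. For each $\epsilon\in(0,c]$ there is a game with six states, two actions per player, $\zeta=1/2$ and uniform $\rho$ such that, for every tuning and every $N$, the updates (1) started from uniform policies satisfy*
$$\mathrm{Avg}_N\le\epsilon\quad\Longrightarrow\quad\mathcal E_N\le C\epsilon\quad\Longrightarrow\quad N\ge(C\epsilon)^{-5}.$$
*There is also a seven-state game on which the same conclusions follow if $\mathrm{Last}_N\le\epsilon$ for every $\rho$ whose entries are all at least $1/48$.*

**Theorem 2 (Upper bound).** *Let $\varepsilon_x,\varepsilon_y>0$, and initialize (1) arbitrarily. If $\rho$ has full support, then*
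$$\max\{\mathrm{Last}_N,\mathrm{Avg}_N\}\le\tilde O\Big(\mathcal E_N+\frac{\eta_x}{\varepsilon_x}+\frac{\eta_y}{\varepsilon_y}\Big).$$
*If we assume only $C_{\mathcal G}<\infty$, the bound holds with the additional term $\tilde O(\sqrt{\eta_y/\varepsilon_y})$.*

These theorems have several consequences.

- **The exponent is five.** Under full support, the tuning $\eta_x=N^{-4/5}$, $\eta_y=N^{-2/5}$, $\varepsilon_x=\varepsilon_y=N^{-1/5}$ gives error $\tilde O(N^{-1/5})$. More generally, the worst-case error is $\tilde\Theta(\min\{1,\mathcal E_N\})$ for every tuning with $\varepsilon_x\ge\sqrt{\eta_x}$ and $\varepsilon_y\ge\sqrt{\eta_y}$.

- **The optimal learning rates are essentially unique.** Reaching error $\epsilon$ in $\tilde O(\epsilon^{-5})$ episodes forces $\eta_x=\tilde\Theta(\epsilon^4)$ and $\eta_y=\tilde\Theta(\epsilon^2)$. For $\mathrm{Avg}_N$, this holds even if the tuning is chosen with full knowledge of the game.

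- **The guarantee is necessarily one-sided.** The separation $\eta_x/\eta_y=O(\epsilon^2)$ is needed however large $N$ is. Exchanging the roles shows that the faster player's iterates have constant error on some fixed game.

- **The exponent improves on every game covered by DFG.** If $C_{\mathcal G}<\infty$, the tuning $\eta_x=N^{-5/6}$, $\eta_y=N^{-1/2}$, $\varepsilon_x=\varepsilon_y=N^{-1/6}$ gives error $\tilde O(N^{-1/6})$. Our prefactor depends on $1/\rho_{\min}$, which can be larger than $C_{\mathcal G}$.

**Overview of techniques.** The hard game combines three obstacles.

1. Learning an action gap of order $\epsilon$ takes about $1/(\eta_x\epsilon)$ episodes.
2. Importance weighting keeps a bad action of the max-player at probability of order $\sqrt{\eta_y}$, even without exploration. Unless $\sqrt{\eta_y}\lesssim\epsilon$, the min-player exploits this mistake and becomes exploitable itself.
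3. The policies rotate around a mixed equilibrium. An oscillation of size $\epsilon$ in $x$ goes with one of size $\epsilon\sqrt{\eta_y/\eta_x}$ in $y$. Nothing damps it unless the latter reaches the boundary of the simplex.

The upper bound starts from the following substitute for convexity. Write $H=1/\zeta$, $K=H/\rho_{\min}$ and $M=\max\{A,B\}$.

**Lemma 1.** *Suppose $C_{\mathcal G}<\infty$ and $\|u-x\|\le1/(2K\sqrt M)$. There is $u'$ with $u'_s\in\{x_s,u_s\}$ for every state $s$ and $\mathrm{Gap}(\pi_{u'})\le\mathrm{Gap}(\pi_u)$ such that, for all $y$ and all integers $m\ge1$,*
$$\langle\nabla_xV_\rho(\pi_x,\pi_y),x-u'\rangle\ge\tfrac12\big(\mathrm{Gap}(\pi_x)-\mathrm{Gap}(\pi_{u'})\big)-m\delta-2H^2e^{-m/H},$$
*where $\delta=\max_\mu V_\rho(\pi_x,\mu)-V_\rho(\pi_x,\pi_y)$.*

If $u$ is a proximal point of $x$, then so is $u'$. This lets us use a Moreau envelope with a parameter much larger than weak convexity would allow. We state the argument for a moving objective, so that it applies to both players.

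**Theorem 3.** *Let $z_{t+1}=\mathcal P(z_t-\eta g_t)$ on a compact convex set $\mathcal Z$, and let $f_t:\mathcal Z\to[0,F]$ be continuous, with $F\ge1$. Suppose $z_t$, $f_t$ and $e_t\ge0$ are determined by the history before $g_t$ is drawn, and let $\bar g_t$ be the conditional mean of $g_t$. Let $\gamma,h\in(0,1]$ and $\chi,\ell,\nu,\omega\ge0$. Assume the following for $0\le t\le n$.*

*(i) If $f_t(z_t)\ge\chi$, then for each $r\in[0,1]$ some $u\in\mathcal Z$ has $\|u-z_t\|\le r$ and $f_t(u)\le(1-\gamma r)f_t(z_t)$.*

*(ii) If $u\in\mathcal Z$ satisfies $\|u-z_t\|\le h$ and $\ell\|u-z_t\|^2\le f_t(z_t)-f_t(u)$, then some $u'\in\mathcal Z$ has $\|u'-z_t\|\le\|u-z_t\|$, $f_t(u')\le f_t(u)$ and*
$$2\langle\bar g_t,z_t-u'\rangle\ge f_t(z_t)-f_t(u')-e_t .$$

*(iii) $\mathbb E[e_t+\eta\|g_t\|^2]\le\nu$ and $\mathbb E\|f_{t+1}-f_t\|_\infty\le\omega$.*

*Put $\Lambda=1+\log n$. If $\eta F\Lambda\le h^2$ and $\eta\ell\le1$, then*
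$$\mathbb Ef_n(z_n)\le\frac{C\Lambda^3}{\gamma^2h^2}\Big(\frac1{\eta n}+\chi+\nu+\sqrt{\ell\nu+\omega/\eta}\Big).$$

Lemma 1 gives (ii) with $\ell=0$. Both the gradient noise and the opponent's suboptimality then enter the bound linearly. Appendix A proves Theorem 1, Appendix B proves Theorem 2 and Lemma 1, and Appendix C proves Theorem 3.

## 5 Discussion

### 5.1 Related Work

**Stochastic games.** The closest work is DFG. We know of no earlier improvement of their exponent for (1), and of no lower bound for it of the strength of Theorem 1.

Wei et al. (2021), Cai et al. (2023), Chen et al. (2023) and Zhang (2026) obtain guarantees for both players with other independent algorithms. Kalogiannis et al. (2025) analyze regularized, minibatched policy gradient under full support. V-learning needs only $\tilde O(\epsilon^{-2})$ episodes, with non-Markov outputs (Bai et al., 2020), so Theorem 1 should be read as a statement about the method (1). Fiegel et al. (2026) prove last-iterate lower bounds, with a smaller exponent, for general uncoupled learners in matrix games.

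**Minimax optimization.** Rotation in zero-sum learning is well known (Mertikopoulos et al., 2018; Bailey and Piliouras, 2018). Li et al. (2022) and Ha (2026) prove lower bounds on the timescale ratio in terms of a condition number. Ha also finds the tight complexity of stochastic descent-ascent for nonconvex-PŁ problems. Those constructions design the objective and, in Ha's case, the noise. Here both must come from a tabular game and REINFORCE.

**Techniques.** The Moreau envelope approach is due to Davis and Drusvyatskiy (2019), and was applied to games by Lin et al. (2020) and DFG. Fatkhullin et al. (2023) use it to obtain an $\tilde O(\epsilon^{-3})$ rate under hidden convexity with bounded noise. The statewise choice in Lemma 1 is the policy switching rule of Chang et al. (2004); our contribution is its use on proximal points. Lemma 4 is a conservative policy improvement step in the style of Hoffman and Karp (1966) and Kakade and Langford (2002). Our passage to the last iterate is related to the convex arguments of Shamir and Zhang (2013) and Zamani and Glineur (2023).

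### 5.2 Future Directions

When $C_{\mathcal G}$ is finite but $\rho$ lacks full support, we place the exponent only in $[5,6]$. We also do not know whether $C_{\mathcal G}$ can replace $1/\rho_{\min}$ in Theorem 2. Finally, our lower bound concerns constant parameters and no baseline, as in DFG. Learning-rate schedules or adaptive baselines might reduce the exponent.

## A Proof of the Lower Bound

Notation introduced in this appendix is local to it.

### A.1 The Game

For small $\sigma>0$, the game $\mathcal G_\sigma$ has actions $a,b\in\{0,1\}$ and a uniform initial state.

| State | Reward | Transition |
|---|---|---|
| 1 | $\sigma a$ | stop |
| 2 | $(1+a)/2$ | stop |
| 3 | $\frac18+(\frac14+\sigma)a$ | go to 4 with probability $a/2$, otherwise stop |
| 4 | $-(1+b)/2$ | stop |
| 5 | $\frac12+(a-\frac12-\sigma)(b-\frac12)$ | stop |
| 6 | $-\frac12+(a-\frac12-\sigma)(b-\frac12)$ | stop |

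Let $p(s)=\pi_x(1\mid s)$ and $q(s)=\pi_y(1\mid s)$. Direct calculation gives
$$6\,\mathrm{Gap}(\pi_x)=\sigma p(1)+\tfrac12p(2)+\sigma p(3)+\tfrac12\sum_{s=5,6}\big|p(s)-\tfrac12-\sigma\big|.\tag{2}$$

Put $\alpha=\eta_x(1-\varepsilon_x)^2/2$ and $\beta=\eta_y(1-\varepsilon_y)^2/2$. No state is visited twice in an episode. At each visited state, (1) therefore adds the increments
$$\Delta p=\begin{cases}-\alpha R_T/p,&a=1,\\ \alpha R_T/(1-p),&a=0,\end{cases}\qquad \Delta q=\begin{cases}\beta R_T/q,&b=1,\\ -\beta R_T/(1-q),&b=0.\end{cases}\tag{3}$$
It then clips $p$ to $[\varepsilon_x/2,1-\varepsilon_x/2]$ and $q$ to $[\varepsilon_y/2,1-\varepsilon_y/2]$. All probabilities start at $1/2$.

### A.2 Full Version of Theorem 1 and Proof

**Theorem 1a.** *There are absolute constants $c_0,\sigma_0,C>0$ such that the following holds on $\mathcal G_\sigma$ for all $\sigma\le\sigma_0$, all tunings and all $n\ge1$. If*
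$$\frac1n\sum_{i=n}^{2n-1}\mathrm{Last}_i\le c_0\sigma,\tag{4}$$
*then $\mathcal E_n\le C\sigma$.*

**Proof of Theorem 1.** It suffices to show that each hypothesis bounds the left side of (4) by $C\epsilon$ for some $n\le N$. We then take $\sigma=C\epsilon/c_0$ and use $\mathcal E_N\le\mathcal E_n$. If $\mathrm{Avg}_N\le\epsilon$, take $n=\lceil N/2\rceil$.

For the last iterate, add a state that pays zero and stops. Give it initial mass $1-\lambda$, and give each other state mass $\lambda/6$, where $\lambda\in[1/8,7/8]$. Episodes at the new state change nothing. The last-iterate error in the new game is thus
$$\lambda\sum_{i=0}^N\binom Ni\lambda^i(1-\lambda)^{N-i}\,\mathrm{Last}_i,\tag{5}$$
where $\mathrm{Last}_i$ refers to $\mathcal G_\sigma$.

Take $n=\lceil N/3\rceil$, so that $2n-1\le N$. For $n\le i<2n$, the $\mathrm{Beta}(i+1,N-i+1)$ distribution has mean in $[1/3,2/3]$ and variance at most $1/(4N)$. By Chebyshev's inequality for large $N$, and positivity for the finitely many remaining cases, it gives mass at least $c$ to $[1/8,7/8]$. Hence
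$$\int_{1/8}^{7/8}\binom Ni\lambda^i(1-\lambda)^{N-i}\,d\lambda\ge\frac c{N+1}.$$
Integrating (5) over $\lambda$ gives the required bound. ∎

**Proof of Theorem 1a.** Write $\bar{\mathbb E}$ and $\bar{\mathbb P}$ for expectation and probability at a uniformly random index in $\{n,\dots,2n-1\}$. We take $c_0\le1/3072$. The constants $c,C$ below do not depend on $c_0$, and $\sigma_0$ is chosen last.

*Step 1: the number of episodes.* While $p(1)\ge1/4$, it falls by at most $4\alpha\sigma$ per episode. If $n\alpha\sigma\le1/32$, it stays at least $1/4$ through episode $2n$. Then (2) contradicts (4). Hence
$$1/(\alpha n)\le32\sigma.\tag{6}$$

*Step 2: the min-player's learning rate.* Lemma 2 applies to $p(2)$ with parameters $\alpha,\varepsilon_x$. Together with (2) and (4), it gives
$$\min\{1/2,\max\{\sqrt\alpha,\varepsilon_x\}\}\le1536\,c_0\sigma\le\sigma .$$
Thus $\alpha\le\sigma^2$ and $\varepsilon_x\le\sigma$.

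*Step 3: the max-player's learning rate.* Write $p=p(3)$, $q=q(4)$ and $\tau=\min\{1/2,\max\{\sqrt\beta,\varepsilon_y\}\}$. State 4 is visited with probability between $1/6$ and $1/4$, and every episode that visits it has $R_T\in[-1,-1/16]$. Lemma 2 gives
$$\bar{\mathbb E}\min\{q,\tau\}\ge\tau/128 .$$

Let $\Psi(p)=(1/2-p)_+^2$, which clipping cannot increase. We claim that, given the past and a visit to state 3,
$$\mathbb E\,\Delta\Psi\le-\tfrac\alpha{16}(1/2-p)_+\,q+17\alpha\sigma.\tag{7}$$
There are three cases.

- If $p>1/2$, then $p$ falls by at most $\alpha$, so $\Delta\Psi\le\alpha^2$.

- If $\sqrt\alpha/8\le p\le1/2$, the increment (3) has mean $\alpha(q/4-\sigma)$. Its second moment is at most $2\alpha^2/p\le16\alpha\sigma$. Now use $\Psi(p+\Delta)\le\Psi(p)-2(1/2-p)\Delta+\Delta^2$.

- If $p<\sqrt\alpha/8$, action 1 contributes at most $p(\Psi(0)-\Psi(p))\le p^2\le\alpha/64$. Action 0 raises $p$ by $\alpha/(8(1-p))$ within $[0,1/4]$, where $\Psi'\le-1/2$. It therefore contributes at most $-\alpha/16$. The total is at most $-\alpha/32$.

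Each case gives (7). Summing over the window, with $0\le\Psi\le1/4$ and (6), yields
$$\tfrac1{16}\bar{\mathbb E}[(1/2-p)_+q]\le17\sigma+\frac3{2\alpha n}\le65\sigma .$$
On the other hand, $(1/2-p)_+q\ge\frac12\min\{q,\tau\}-\tau p$, and (2) gives $\bar{\mathbb E}p\le6c_0\le1/512$. So the expectation on the left is at least $\tau/512$. Therefore
$$\beta\le C\sigma^2,\qquad\varepsilon_y\le C\sigma .$$

For small $\sigma_0$, it follows that $\alpha$ and $\beta$ are within a factor of 8 of $\eta_x$ and $\eta_y$. It remains to bound $\alpha/\beta$.

*Step 4: the timescale ratio.* Suppose $\sqrt{\alpha/\beta}\ge L\sigma$, where $L\ge16$ is a large absolute constant to be chosen. The constants $c,C$ will not depend on $L$.

Work at state 5 if $\alpha\ge\beta$, and at state 6 otherwise. The rewards there have constant sign and absolute value in $[1/8,7/8]$. The choice of state ensures that the faster player always lowers the probability of the action it has just played. Define
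$$k=\Big\lceil\frac{\sigma^2}{\alpha\max\{\alpha,\beta\}}\Big\rceil,\quad \omega=\frac{\sqrt{\alpha\beta}}6,\quad \omega_1=\max\Big\{\omega,\frac1k\Big\},\quad \omega_2=\frac{\omega^2}{\omega_1},\quad w=\frac{6\sigma\omega_1}\alpha,$$
and let $\vartheta=\arctan\omega$. Since $\alpha,\beta\le C\sigma^2$, for small $\sigma_0$ we have
$$k\le\frac{2\sigma^2}{\alpha\max\{\alpha,\beta\}},\qquad \sigma\sqrt{\beta/\alpha}\le w\le1/L .$$
Use the coordinates
$$Z=(X,Y)=\Big(\frac{p-1/2-\sigma}\sigma,\ \frac{q-1/2}w\Big).$$
Then $Z_0=(-1,0)$, and (2) and (4) give
$$\bar{\mathbb E}|X|\le12c_0.\tag{8}$$

Call a probability *central* if it lies in $[1/4,3/4]$. The update of a central probability is never clipped. Since the state is visited with probability $1/6$, (3) gives, conditionally on the past,
$$\begin{aligned}p\text{ central:}&\quad\mathbb E\Delta X=-\omega_1Y,&&|\Delta X|\le C/\sqrt k,\\ q\text{ central:}&\quad\mathbb E\Delta Y=\omega_2X,&&|\Delta Y|\le C/\sqrt k.\end{aligned}\tag{9}$$

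We also use an elementary fact. Over any $m$ consecutive integers $j$, the averages of $\cos^2j\vartheta$ and $\sin^2j\vartheta$ are both at least
$$\frac12\Big(1-\frac{|\sin m\vartheta|}{m\sin\vartheta}\Big).\tag{10}$$
This follows by summing a geometric series. It is bounded below by a positive constant when $m\vartheta\ge c$ and $\sigma_0$ is small.

*Case $n<2k$.* Lemma 3, applied at time zero with $D=1$, gives $\mathbb E|X_j|\ge|\cos j\vartheta|-C/L$ for $j<2n$. The average of $|\cos j\vartheta|$ over the window is at least $c$. This is immediate if $2n\vartheta\le1$, and follows from (10) otherwise. For large $L$ and small $c_0$, this contradicts (8).

*Case $n\ge2k$.* We first show that $Z$ is usually bounded. Fix an odd, nondecreasing $C^2$ function $\varphi$ that is the identity on $[-1,1]$ and constant on $[2,\infty)$. Let $G=\varphi(X)\varphi(Y)$.

If $p$ is not central, then $\varphi'(X)=0$, and $\varphi(X)$ changes only if $p$ moves by at least $1/8$. The same holds for $q$ and $Y$. Such moves are rare:

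- For the faster player, an action of probability $r$ loses at most $\min\{r,\max\{\alpha,\beta\}/r\}\le C\sigma<1/8$.
- The slower player's expected absolute increment is at most $2\min\{\alpha,\beta\}$. It therefore moves by $1/8$ or more with probability at most $16\min\{\alpha,\beta\}\le96\omega_1$.

Holding the noncentral coordinates fixed thus changes $\mathbb E\Delta G$ by at most $C\omega_1$. Apply Taylor's theorem and (9) to the central coordinates. Since $\omega_2\le\omega_1$ and $1/k\le\omega_1$, we obtain
$$\mathbb E\Delta G\le-\omega_1\varphi'(X)\,Y\varphi(Y)+C\omega_1(1+|X|).$$
Sum over the window. The function $G$ is bounded and $n\omega_1\ge2$, so (8) yields
$$\bar{\mathbb E}[\varphi'(X)\,Y\varphi(Y)]\le C .$$

The integrand is nonnegative, and it is at least $D$ when $|X|\le1$ and $|Y|>D\ge1$. So for a large absolute constant $D$,
$$\bar{\mathbb P}(\|Z\|_\infty>D)\le C/D+12c_0\le1/4 .$$
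Consequently
$$\sum_{i=n}^{2n-k-1}\mathbb P(\|Z_i\|_\infty\le D)\ge n-k-n/4\ge n/4 .$$
Choose $L$ so that the second bound in Lemma 3 is at least $c_1/2$. Applying it at each of these indices gives $\bar{\mathbb E}|X|\ge c_1/8$. For small $c_0$, this contradicts (8).

Thus $\sqrt{\alpha/\beta}<L\sigma$. Together with Steps 1–3, this proves $\mathcal E_n\le C\sigma$. The constants are fixed in the order $D,L,c_0,\sigma_0$. ∎

### A.3 Supporting Lemmas

**Lemma 2.** *Let $q_0=1/2$. Suppose that in each episode, given the past, $q$ is updated with probability in $[1/6,1/4]$. Given an update, it decreases by at most $\beta/q$ with probability $q$, and otherwise increases by at least $\beta/16$. It is then clipped to $[\varepsilon/2,1-\varepsilon/2]$. With $\tau=\min\{1/2,\max\{\sqrt\beta,\varepsilon\}\}$,*
$$\mathbb E\min\{q_i,\tau\}\ge\tau/128\quad\text{for all }i.$$

**Proof.** If $\varepsilon\ge\sqrt\beta$, then $q_i\ge\tau/2$ always. Otherwise $\tau=\min\{1/2,\sqrt\beta\}$. Let $\psi=\min\{q,\tau\}$.

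A decrease of $q$ affects $\psi$ only when $q\le2\tau$, so the expected loss in $\psi$ is at most $\tau\psi/2$. When $q\le\tau/2$, $\psi$ gains at least $\tau^2/16$ with probability at least $1/8$. Since $\mathbf 1\{q\le\tau/2\}\ge1-2\psi/\tau$,
$$\mathbb E\psi_{i+1}\ge(1-\tau)\mathbb E\psi_i+\tau^2/128 .$$
The claim follows by induction from $\psi_0=\tau$. ∎

**Lemma 3.** *In the setting of Step 4, let $J=\begin{pmatrix}1&-\omega_1\\ \omega_2&1\end{pmatrix}$. Condition on a history with $\|Z_i\|_\infty\le D$, where $1\le D\le L/4$. For $0\le j\le4k$ and an absolute constant $c_1>0$,*
$$\mathbb E|X_{i+j}|\ge|(J^jZ_i)_1|-CD^2/L,\qquad \mathbb E|X_{i+k}|\ge c_1-CD^2/L .$$

**Proof.** We have
$$J^j=(1+\omega^2)^{j/2}\begin{pmatrix}\cos j\vartheta&-\frac{\omega_1}\omega\sin j\vartheta\\ \frac\omega{\omega_1}\sin j\vartheta&\cos j\vartheta\end{pmatrix}.$$
Here $\omega^2k\le\sigma^2$ and $\frac{\omega_1}\omega|\sin j\vartheta|\le\max\{1,|j|/k\}$. Hence $\|J^j\|\le C$ for $|j|\le4k$.

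Both probabilities are central while $\|Z\|_\infty\le L/4$. Let $\tilde Z_j=Z_{i+j}$ up to and including the first exit from this box. Afterwards, continue by
$$\tilde Z_{j+1}=J\tilde Z_j+\xi_j,$$
where the $\xi_j$ are independent copies of the increment taken from $Z=0$. By (9), this recursion holds at all times with martingale differences satisfying $\|\xi_j\|\le C/\sqrt k$.

Let $Z^*=\max_{j\le4k}\|\tilde Z_j\|_\infty$. Doob's inequality for the martingale $J^{-j}\tilde Z_j$ gives $\mathbb E(Z^*)^2\le CD^2$. The two processes agree unless $Z^*>L/4$, so
$$\mathbb E|X_{i+j}|\ge\mathbb E|\tilde X_j|-\mathbb E[Z^*\mathbf 1\{Z^*>L/4\}]\ge\mathbb E|\tilde X_j|-CD^2/L .$$
The first claim follows from $\mathbb E\tilde Z_j=J^jZ_i$.

For the second claim, fix $t\in\mathbb R^2$. Inside the box, $\langle t,\Delta Z\rangle$ vanishes when the state is not visited, which has probability $5/6$. The signs of $\Delta X$ and $\Delta Y$ are determined by $a$ and $b$ respectively. So with probability at least $1/96$,
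$$\langle t,\Delta Z\rangle\ge\tfrac18\big(|t_1|\alpha/\sigma+|t_2|\beta/w\big).$$
The conditional variance of $\langle t,\xi_j\rangle$ is therefore at least $c(t_1^2\alpha^2/\sigma^2+t_2^2\beta^2/w^2)$. Sum these variances along the first rows of the matrices $J^j$. Using $\omega_1\beta/(\omega w)=\sqrt{\alpha\beta}/\sigma$, we get
$$\mathrm{Var}(\tilde X_k)\ge\frac{c\alpha}{\sigma^2}\sum_{j=0}^{k-1}\big(\alpha\cos^2j\vartheta+\beta\sin^2j\vartheta\big).$$

The squared cosines sum to at least $ck$, directly if $k\vartheta\le1$ and by (10) otherwise. If $\beta>\alpha$, then $k\vartheta\ge c\sigma^2/\sqrt{\alpha\beta}\ge c$, so the squared sines also sum to at least $ck$. In either case, the definition of $k$ gives $\mathrm{Var}(\tilde X_k)\ge c$.

Let $W=\tilde X_k-\mathbb E\tilde X_k$. Azuma's inequality gives $\mathbb EW^4\le C$. By Hölder's inequality,
$$2\,\mathbb E|\tilde X_k|\ge\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge c .\qquad∎$$

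## B Proof of the Upper Bound

### B.1 Additional Notation

Let $r^{\pi,\mu}$ and $P^{\pi,\mu}$ be the reward vector and substochastic transition matrix of a policy pair. Define, coordinatewise,
$$\mathcal T^{\pi,\mu}v=r^{\pi,\mu}+P^{\pi,\mu}v,\qquad \mathcal T^\pi v=\max_\mu\mathcal T^{\pi,\mu}v,\qquad \mathcal Tv=\min_\pi\mathcal T^\pi v .$$
These operators are monotone $(1-\zeta)$-contractions in $\|\cdot\|_\infty$. The first two have fixed points $V^{\pi,\mu}$ and $U^\pi=\max_\mu V^{\pi,\mu}$, with entries in $[-H,H]$. If $\mathcal T^\pi v\le v$, then iterating gives $U^\pi\le\mathcal T^\pi v$.

We treat $\rho$ as a row vector, so $\mathrm{Gap}(\pi)=\rho U^\pi-V_\rho^\star$. The unnormalized visitation vector $d^{\pi,\mu}=\rho(I-P^{\pi,\mu})^{-1}$ has total mass at most $H$. If one policy is a covered best response to the other, then $d^{\pi,\mu}\le K\rho$. For every vector $v$,
$$\rho(V^{\pi,\mu}-v)=d^{\pi,\mu}(\mathcal T^{\pi,\mu}v-v).\tag{11}$$
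Taking $v=V:=V^{\pi_x,\pi_y}$ and differentiating along the segment from $x$ to $u$ gives
$$\langle\nabla_xV_\rho(\pi_x,\pi_y),x-u\rangle=d^{\pi_x,\pi_y}(V-\mathcal T^{\pi_u,\pi_y}V).\tag{12}$$
The analogous formula holds for $y$. Identity (11) also shows that $V_\rho$ is $H^2\sqrt A$-Lipschitz in $x$. For positive exploration, both REINFORCE estimators are unbiased (DFG, Lemma 2).

### B.2 Proof of Theorem 2

Set $F=2H$, $h=1/(2K\sqrt M)$ and $\gamma=1/(2K\sqrt{2S})$. The error never exceeds $2H$. We may therefore assume that $N\ge2$, that $\eta_x\le\eta_y$, and that $\eta_y$ meets the step-size conditions of Theorem 3 with $n=N$ and $\ell=2H^3M$. Otherwise the claimed bound is trivial.

*The fast player.* Apply Theorem 3 with $z_t=y^{(t)}$, $g_t=-\widehat\nabla_y$, $e_t=0$ and
$$f_t(y)=\max_\mu V_\rho(\pi_{x^{(t)}},\mu)-V_\rho(\pi_{x^{(t)}},\pi_y).$$
Lemma 4 gives (i) with $\chi=4HK\varepsilon_y$. Lemma 5 and the Lipschitz bound give (iii) with
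$$\nu=24B^2H^4\eta_y/\varepsilon_y,\qquad \omega=4A^{3/2}H^4\eta_x .$$

If $\rho$ has full support, freeze the min-player's policy, negate the rewards and exchange the roles. In the resulting game the opponent has one action, the gap is $f_t$, and the mismatch coefficient is finite. Lemma 1 with $\delta=0$ and $m\to\infty$ gives (ii) with $\ell=0$.

Without full support, we verify (ii) with $\ell=2H^3M$ and $u'=u$. Let unprimed and primed quantities refer to the max-player's parameters $y$ and $u$. By (11) and (12),
$$f_t(y)-f_t(u)-\langle\nabla_yV_\rho,u-y\rangle=(d'-d)(\mathcal T'V-V).$$
Since $d'-d=d'(P'-P)(I-P)^{-1}$, we have $\|d'-d\|_1\le H^2\sqrt B\|u-y\|$. Also $\|\mathcal T'V-V\|_\infty\le H\sqrt B\|u-y\|$. The right side is thus at most $\frac\ell2\|u-y\|^2$, which implies (ii).

Write $\delta_t=f_t(y^{(t)})$. For $N/2\le t\le N$, Theorem 3 gives
$$\mathbb E\delta_t\le\tilde O\Big(\frac1{\eta_yN}+\varepsilon_y+\frac{\eta_y}{\varepsilon_y}+\sqrt{\frac{\eta_x}{\eta_y}}\Big),\tag{13}$$
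with the additional term $\tilde O(\sqrt{\eta_y/\varepsilon_y})$ if $\rho$ lacks full support.

*The slow player.* Apply Theorem 3 from episode $\lceil N/2\rceil$ to episode $N$, with the fixed objective $f(x)=\mathrm{Gap}(\pi_x)$. Now $\omega=0$, and Lemma 4 gives (i) with $\chi=4HK\varepsilon_x$. Lemma 1 with $m=\lceil H\log N\rceil$ gives (ii) with
$$\ell=0,\qquad e_t=2m\delta_t+4H^2/N .$$
By Lemma 5, (iii) holds with $\nu=\max_t\mathbb Ee_t+24A^2H^4\eta_x/\varepsilon_x$, the maximum being over this range of episodes.

Substituting (13) proves the bound on $\mathrm{Last}_N$. The bound holds for every $N$, so averaging it proves the bound on $\mathrm{Avg}_N$ at the cost of one more logarithm. ∎

### B.3 Supporting Lemmas

**Proof of Lemma 1.** Let $\mathcal S_0$ be the support of $\rho$. Two policies that agree on $\mathcal S_0$ have the same gap, because a covered best response to either one earns the same value against the other. We may therefore assume that $u_s=x_s$ outside $\mathcal S_0$.

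Set $u'_s=u_s$ if $U^{\pi_u}(s)<U^{\pi_x}(s)$, and $u'_s=x_s$ otherwise. Let $v=\min\{U^{\pi_u},U^{\pi_x}\}$. Monotonicity gives $\mathcal T^{\pi_{u'}}v\le v$, so $U^{\pi_{u'}}\le v$. In particular, $\mathrm{Gap}(\pi_{u'})\le\mathrm{Gap}(\pi_u)$.

Write $U=U^{\pi_x}$, $U'=U^{\pi_{u'}}$ and $\Delta=U-U'\ge0$. At a state $s\notin\mathcal S_0$ the two policies agree, so $\Delta(s)\le(1-\zeta)\|\Delta\|_\infty$. The maximum of $\Delta$ is thus attained on $\mathcal S_0$, and
$$\|\Delta\|_\infty\le\rho\Delta/\rho_{\min}.\tag{14}$$

Let $V,P,d$ refer to the pair $(\pi_x,\pi_y)$, and let $P'=P^{\pi_{u'},\pi_y}$. Since $V\le U=U'+\Delta$ and $\mathcal T^{\pi_{u'},\pi_y}U'\le U'$,
$$\mathcal T^{\pi_{u'},\pi_y}V\le U'+P'\Delta .$$
Substitute this into (12) and use $d(I-P)=\rho$:
$$\langle\nabla_xV_\rho,x-u'\rangle\ge\rho\Delta-d(P'-P)\Delta-d(U-V).$$
The first term equals $\mathrm{Gap}(\pi_x)-\mathrm{Gap}(\pi_{u'})$. By (14), the second satisfies
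$$|d(P'-P)\Delta|\le H\sqrt A\,\|u'-x\|\,\|\Delta\|_\infty\le\tfrac12\rho\Delta .$$
For the third, note that $P(U-V)=\mathcal T^{\pi_x,\pi_y}U-V\le U-V$. Hence
$$\rho P^j(U-V)\le\min\{\delta,\ 2H(1-\zeta)^j\}\quad\text{for all }j\ge0 .$$
Summing over $j$ gives $d(U-V)\le m\delta+2H^2e^{-m/H}$. ∎

**Lemma 4.** *Suppose $C_{\mathcal G}<\infty$, and let $\gamma=1/(2K\sqrt{2S})$. The function $x\mapsto\mathrm{Gap}(\pi_x)$ satisfies condition (i) everywhere with $\chi=4HK\varepsilon_x$. For each $\pi$, so does $y\mapsto\rho(U^\pi-V^{\pi,\pi_y})$ with $\chi=4HK\varepsilon_y$.*

**Proof.** Let $U=U^{\pi_x}$, so that $\mathcal TU\le U$. The minimax theorem, applied at each state, gives a policy $\mu$ with $\mathcal T^{\pi,\mu}U\ge\mathcal TU$ for all $\pi$. Take $\pi$ to be a covered best response to $\mu$. By (11),
$$\mathrm{Gap}(\pi_x)\le\rho(U-V^{\pi,\mu})\le K\rho(U-\mathcal TU).$$

Choose $x^+$ to minimize $\mathcal T^{\pi_{x^+}}U$ at every state, and put $w=U-\mathcal T^{\pi_{x^+}}U$. Then $w\ge0$ and $w\ge U-\mathcal TU-2H\varepsilon_x$. If $\mathrm{Gap}(\pi_x)\ge\chi$, it follows that $\rho w\ge\mathrm{Gap}(\pi_x)/(2K)$.

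Let $\tau=r/\sqrt{2S}$ and $u=x+\tau(x^+-x)$, so that $\|u-x\|\le r$. Convexity in the policy gives $\mathcal T^{\pi_u}U\le U-\tau w\le U$. Hence $U^{\pi_u}\le U-\tau w$, which proves (i).

For the max-player, let $V=V^{\pi,\pi_y}$. Applying (11) to a covered best response to $\pi$ gives
$$\rho(U^\pi-V)\le K\rho(\mathcal T^\pi V-V).$$
Choose $y^+$ to maximize $w=\mathcal T^{\pi,\pi_{y^+}}V-V$ at every state. Then $w\ge0$ and $w\ge\mathcal T^\pi V-V-2H\varepsilon_y$. The point $u=y+\tau(y^+-y)$ has $V^{\pi,\pi_u}\ge V+\tau w$, and we conclude as before. ∎

**Lemma 5.** *We have $\mathbb E\|\widehat\nabla_x\|\le2AH^2$ and $\mathbb E\|\widehat\nabla_x\|^2\le24A^2H^4/\varepsilon_x$. The same holds for $y$, with $B$ and $\varepsilon_y$.*

The second bound appears in DFG. The first has no factor $1/\varepsilon_x$, which keeps the last term of (13) independent of exploration.

**Proof.** Write $\pi_t=\pi_x(a_t\mid s_t)$, and let $G$ be geometric on $\{1,2,\dots\}$ with mean $H$. Given play through the actions at step $t$, the episode length is stochastically at most $t+G$. Also $\mathbb E[\mathbf 1\{t\le T\}/\pi_t]\le A(1-\zeta)^t$. Therefore
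$$\mathbb E\Big[(T+1)^j\sum_{t\le T}\frac1{\pi_t}\Big]\le A\sum_{t\ge0}(1-\zeta)^t\,\mathbb E(t+G)^j=A\,\mathbb EG^{j+1}\le A\,(j+1)!\,H^{j+1}.$$
Now use $\|\widehat\nabla_x\|\le(T+1)\sum_t1/\pi_t$. By Cauchy–Schwarz and $\pi_t\ge\varepsilon_x/A$, we also have $\|\widehat\nabla_x\|^2\le(A/\varepsilon_x)(T+1)^3\sum_t1/\pi_t$. ∎

## C Proof of Theorem 3

We bound the tail of $f_n(z_n)$ at each scale and then integrate. Let
$$\theta_0=\chi+\frac{16\Lambda^2}{\gamma^2\eta n}+\sqrt{\ell\nu+\omega/\eta}.$$
If $\theta_0\ge F$, there is nothing to prove. Otherwise fix $\theta\in[\theta_0,F]$ and put $\phi(v)=\log\max\{1,v/\theta\}$. This function is nondecreasing and $1/\theta$-Lipschitz. It is at most $\Lambda$ on $[0,F]$, because $F/\theta\le F\eta n\le n$.

Let $\bar\lambda=\min\{h^2/\Lambda,\theta/\ell\}$, with $\theta/0=\infty$, and let $m=\lfloor\bar\lambda/(\eta\theta)\rfloor$. The step-size conditions and the definition of $\theta_0$ give $1\le m\le n/16$. For $1\le k\le m$, define the potential
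$$W_t^k=\min_{u\in\mathcal Z}\Big\{\phi(f_t(u))+\frac{\|u-z_t\|^2}{k\eta\theta}\Big\}.$$

*One step.* For a minimizer $u$, write
$$D=\frac{\|u-z_t\|^2}{\eta\theta},\qquad \Gamma=\phi(f_t(z_t))-\phi(f_t(u)).$$
Comparison with $z_t$ gives $D/k\le\Gamma$. In particular, either $u=z_t$ or $f_t(u)<f_t(z_t)$. Hence
$$\|u-z_t\|^2\le\bar\lambda\Gamma,\qquad \Gamma\le\Lambda,\qquad \theta\Gamma\le f_t(z_t)-f_t(u).$$
So (ii) applies to $u$. The point $u'$ it provides is also a minimizer, and we rename it $u$. Then $2\langle\bar g_t,z_t-u\rangle\ge\theta\Gamma-e_t$.

Let $\mathbb E_t$ denote conditional expectation, and put $\nu_t=e_t+\eta\mathbb E_t\|g_t\|^2$. Since projection is nonexpansive,
$$0\le\frac{\mathbb E_t\|z_{t+1}-u\|^2}{\eta\theta}\le D-\Gamma+\frac{\nu_t}\theta.\tag{15}$$

*Contraction at $k=m$.* Put $\lambda=m\eta\theta\le1$ and $a=\phi(f_t(z_t))$. If $a>0$, then $f_t(z_t)\ge\chi$. Condition (i) with $r=\min\{\lambda\gamma/2,a/\gamma\}$ gives
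$$W_t^m\le a-\gamma r+r^2/\lambda\le a-\gamma r/2 .$$
Since $W_t^m\le a\le\Lambda$, we obtain
$$\Gamma\ge a-W_t^m\ge\min\Big\{\frac{\lambda\gamma^2}4,\frac a2\Big\}\ge m\kappa W_t^m,\qquad\text{where }\kappa=\frac{\eta\theta\gamma^2}{4\Lambda}\le\frac1m .$$
This also holds when $a=0$. Using $u$ as a candidate in $W_{t+1}^m$, we get from (15) that
$$\mathbb EW_{t+1}^m\le(1-\kappa)\mathbb EW_t^m+\frac\nu{m\theta}+\frac\omega\theta .$$
We have $W_0^m\le\Lambda$ and $\kappa n/2\ge2\Lambda$. Iterating for $n-m+1\ge n/2$ steps gives
$$\mathbb EW_{n-m+1}^m\le\frac1n+\frac\nu{\kappa m\theta}+\frac\omega{\kappa\theta}.\tag{16}$$

*Passing to the last iterate.* For $k\ge2$, the inequality $D/k\le\Gamma$ gives $(D-\Gamma)/(k-1)\le D/k$. So (15) yields
$$\mathbb EW_{t+1}^{k-1}\le\mathbb EW_t^k+\frac\nu{(k-1)\theta}+\frac\omega\theta.\tag{17}$$
For $k=1$, (15) says that $\Gamma\le D+\nu_t/\theta$. At $t=n$ this reads
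$$\phi(f_n(z_n))\le W_n^1+\nu_n/\theta.\tag{18}$$

Combine (16), the $m-1$ steps of (17) from $W_{n-m+1}^m$ to $W_n^1$, and (18). Use
$$\frac1{\kappa m}\le\frac{8\Lambda}{\gamma^2}\Big(\frac\Lambda{h^2}+\frac\ell\theta\Big),\qquad m\le\frac1\kappa,\qquad 1+\sum_{k<m}\frac1k\le2\Lambda .$$
The result is
$$\mathbb P\big(f_n(z_n)\ge3\theta\big)\le\mathbb E\phi(f_n(z_n))\le\frac1n+\frac{10\Lambda^2\nu}{\gamma^2h^2\theta}+\frac{8\Lambda(\ell\nu+\omega/\eta)}{\gamma^2\theta^2}.$$

*Integration.* Integrating over $\theta\in[\theta_0,F]$ gives
$$\tfrac13\,\mathbb Ef_n(z_n)\le\theta_0+\frac Fn+\frac{10\Lambda^3\nu}{\gamma^2h^2}+\frac{8\Lambda}{\gamma^2}\sqrt{\ell\nu+\omega/\eta}.$$
Since $F/n\le1/(\eta n)$, the theorem follows. ∎
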